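\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}

\title{The Power Sets the Dimension: Kernel Power $K$-means with a Number of Random Fourier Features Independent of $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel power $k$-means (KPKM) replaces the distance to the nearest centroid by a power mean with exponent $s<0$, and random Fourier features (RFF) make it scalable. Existing guarantees prescribe the number $D$ of features without reference to $s$, and the best ones that are free of the data grow with the number $k$ of clusters. We ask how $D$ depends on the power. For the Gaussian kernel, arbitrary data and $s\le-1$, we show that $|s|$ can take the place of $\log k$. Put $H=\min\{|s|,\log 2k\}$. (1) With $D=\mathcal O(\eps^{-2}(H+\log\frac1\eps))$, every solution in feature space can be turned into a kernel solution whose risk is larger by at most $\eps$. The conversion costs one iteration and no kernel evaluations. (2) If the kernel solution may use $r$ spare centroids, then $D=\mathcal O(\eps^{-2}(H+\log\frac{k}{\eps(r+1)}))$ preserves the optimal cost up to a factor $1+\eps$. (3) Both bounds are optimal in wide ranges of the parameters. The second is optimal for all $s\le -1$ whenever $\eps$ is small and $r+1\le\eps^2k$. The second bound also holds for Gaussian projections. It gives a Johnson--Lindenstrauss theorem for fuzzy $c$-means in which, with $\eps k$ spare centroids, the dimension depends only on $\eps$ and the fuzzifier.
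\end{abstract}

\section{Introduction}

Power $k$-means \citep{xu} smooths the $k$-means objective by a power mean of the squared distances to all centroids. The power $s=-1$ gives $k$-harmonic means, and the limit $s\to-\infty$ gives $k$-means. Kernel power $k$-means (KPKM) \citep{paul} does the same in the Hilbert space of a kernel, at a cost quadratic in the sample size $n$. To remove this cost, \citet{chen} run the method on random Fourier features (RFF) and call the result RFF-KPKM. They give two prescriptions for the number $D$ of features. At a finite power, their excess risk bound asks for $D$ of order at least $nd/k$, where $d$ is the input dimension. In the limit $s\to-\infty$, their relative error bound asks for about $\eps^{-2}\log^3k$.

Every run of the algorithm stops at a finite power, yet the power appears in neither prescription. This raises a question: \emph{does a smoother objective need fewer features, and how many does the power $s$ need?}

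For hard $k$-means a dependence on $k$ is known to be necessary, even for Gaussian projections \citep{mmr,nsiz}. Among many groups of points, a random map makes some look much tighter than they are, and an optimizer spends its centroids on those groups. A power mean charges for this. A point that relies on one centroid out of $k$ pays $k^{1/|s|}$ times its squared distance. This suggests that an optimizer can afford to be selective only among $e^{\mathcal O(|s|)}$ options, so that $|s|$ should replace $\log k$. The difficulty is that distances can be arbitrarily small and can vary across the data, so hard clusters remain affordable at every power. We show that the suggestion is nevertheless correct for additive error, and we determine the correction that relative error requires.

Our contributions are as follows.

1) We introduce the \emph{capped lift}, which converts centroids in feature space into a membership matrix for KPKM. With $\mathcal O(\eps^{-2}(|s|+\log\frac1\eps))$ features it loses at most $\eps$ in risk, simultaneously for all choices of centroids. The bound involves none of $n$, $d$, $k$ and the bandwidth (Theorem~\ref{thm:add}).

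2) We prove a relative error bound with the same number of features, provided that an $\eps$ fraction of spare centroids is allowed. We give the whole trade-off between features and spare centroids (Theorem~\ref{thm:rel}).

3) We prove matching lower bounds. The term $|s|/\eps^2$ is forced by a data set built from algebraic geometry codes (Theorem~\ref{thm:low}).

\section{Notations}

The data $x_1,\dots,x_n\in\R^d$ are arbitrary and are fixed before the features are drawn. After rescaling them, the kernel is $\exp(-\|x-y\|^2/2)$. Its feature map is $\phi:\R^d\to\cH$, we write $\phi_i=\phi(x_i)$, and $\Phi$ has columns $\phi_i$. A tilde marks the analogue of a quantity in the space of random features. Thus $d_{il}=\|\phi_i-\phi_l\|^2$ and $\tilde d_{il}=\|\tilde\phi_i-\tilde\phi_l\|^2$. Throughout,
\[
p=-s\ge1,\qquad m=1+1/p\in(1,2],\qquad H=\min\{p,\log 2k\}.
\]
A list of centroids may contain repetitions, and $\cup$ denotes concatenation of lists. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

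\section{Related Work}

\subsection{Kernel Power $K$-means}

For a list $\Theta=(\theta_1,\dots,\theta_k)$ in $\cH$, let
\[
F_i(\Theta)=\Big(\sum_{j=1}^k\|\phi_i-\theta_j\|^{-2p}\Big)^{-1/p},\qquad
F(\Theta)=\sum_{i=1}^nF_i(\Theta),\qquad
\cL_s(\Theta)=\frac{k^{1/p}}{n}F(\Theta),
\]
with $F_i=0$ if $\phi_i$ is a centroid. Then $\cL_s$ is the average power mean, that is, the empirical risk of KPKM \citep{paul,chen}. We write $F_k^*$ and $\cL_s^*$ for the minima over lists of length $k$. Adding a centroid never increases $F_i$, so we use $F$ to compare lists of different lengths. As in \citet{chen}, a kernel solution is stored as a membership matrix $\W$ with unit column sums, and its centroids are the columns of $\Phi\W$.

For $u_j\ge0$ and $y_j>0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\Big(\sum_ju_j\Big)^m\Big(\sum_jy_j^{-p}\Big)^{-1/p}\le\sum_ju_j^my_j,
\end{equation}
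with equality when $u_j$ is proportional to $y_j^{-p}$. Hence $F_i(\Theta)$ is the minimum of $\sum_ju_j^m\|\phi_i-\theta_j\|^2$ over probability vectors $u$. This is the familiar fact that $F$ is the objective of fuzzy $c$-means with fuzzifier $m$ \citep{bezdek}. Random projections have been used empirically for that objective \citep{popescu}.

\subsection{Random Fourier Features and Dimension Reduction}

For independent $\omega_1,\dots,\omega_D\sim N(0,I_d)$, the map of \citet{rr} is
\[
\tilde\phi(x)=D^{-1/2}\big(\sin\omega_l^\top x,\ \cos\omega_l^\top x\big)_{l=1}^D\in\R^{2D}.
\]
Both $\phi(x)$ and $\tilde\phi(x)$ are unit vectors. Relative error for kernel distances was studied by \citet{cp}, and recently for data on manifolds by \citet{dutta}.

\citet{mmr} proved that projection to $\mathcal O(\eps^{-2}\log(k/\eps))$ dimensions preserves all $k$-means costs. \citet{cheng} carried this over to RFF with $\mathcal O(\eps^{-2}\log^3(k/\eps))$ features, which is the result used by \citet{chen}. Bounds free of both $k$ and $n$ are known for facility location, under the assumption that the data have bounded doubling dimension \citep{nsiz,huang}. Our theorems make no assumption on the data, and $|s|$ plays the role of that dimension. We know of no earlier bound for power $k$-means or fuzzy $c$-means that is independent of $k$, $n$ and $d$.

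Several ideas in our proofs have precedents. Using negative moments of a random map to control inverse powers of distances goes back to Kaufman's proof of Marstrand's projection theorem \citep{kaufman}. Discarding a little mass so that distorted pairs become sparse is central in \citet{mmr}. The radii in Lemma~\ref{lem:repair} are a soft, self-consistent version of those of \citet{mp}. Lemma~\ref{lem:dom} is classical balayage combined with the Ptolemy inequality for quasi-metric kernels \citep[see][]{fnv}. The codes of Lemma~\ref{lem:code} follow \citet{abv} and \citet{km}. We claim no novelty for these last two lemmas, and prove them for completeness.

\section{RFF-based Kernel Power $K$-means at a Finite Power}

\subsection{Problem Statement}

RFF-KPKM returns centroids $\tilde\Theta=(\tilde\theta_1,\dots,\tilde\theta_k)$ in the unit ball of $\R^{2D}$. We want a matrix $\W$ such that $\Phi\W$ is nearly as good for the exact kernel as $\tilde\Theta$ is for the features. The usual weights are proportional to a negative power of the distance. They can therefore concentrate on a few points, and those points may be exactly the ones that the features distort. We modify the weights in two ways: we add random data points as competing centroids, and we cap the weights near each centroid.

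The \emph{capped lift} has four parameters: a probability vector $\pi\in\R^n$ with positive entries, a scale $A>0$, a tolerance $\tau\in(0,\frac12)$ and an integer $0\le r\le k$. Put $K=k+r$.

\medskip\noindent\textbf{Step 1:} Draw indices $z_1,\dots,z_r$ independently from $\pi$, and set $\tilde\theta_{k+a}=\tilde\phi_{z_a}$. The symbol $\tilde\Theta$ continues to denote the first $k$ centroids.

\medskip\noindent\textbf{Step 2:} Let $I=\{i:\tilde F_i(\tilde\Theta)\le A\pi_i\}$ and $\iota=\tau^2A\min_i\pi_i$. For $i\in I$ and $j\le K$, put
\[
e_{ij}=\|\tilde\phi_i-\tilde\theta_j\|^2+\iota,\qquad
u_{ij}=\frac{e_{ij}^{-p}}{\sum_{j'=1}^Ke_{ij'}^{-p}},\qquad
b_i=\tilde F_i(\tilde\Theta)+\tau^2A\pi_i .
\]

\noindent\textbf{Step 3:} Let $R_j$ be the least $R$ with $\sum_{i\in I:\,e_{ij}\le R}\pi_iu_{ij}\ge\tau/K$. For $i\in I$ put
\[
\alpha_{ij}=\frac{u_{ij}b_i}{\max\{e_{ij},R_j\}},\qquad W_{ij}=\frac{\alpha_{ij}}{\sum_{l\in I}\alpha_{lj}},
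\]
and put $W_{ij}=0$ for $i\notin I$. If there is no such $R$, set $R_j=\infty$ and let column $j$ be $\pi$.

\medskip
The \emph{standard lift} with accuracy $\eps$ takes $\pi_i=1/n$, $A=4nk^{-1/p}$, $\tau=\eps/24$ and $r=\lfloor\tau k\rfloor$. It then deletes the $r$ columns with the smallest $\sum_iu_{ij}$, so that exactly $k$ columns remain.

\subsection{Theoretical Analysis}

\paragraph{Excess Risk Bound}
In the first result, the probability is over the frequencies and the indices $z_a$.

\begin{theorem}\label{thm:add}
Let $\eps,\delta\in(0,\frac12)$ and $D\ge C\eps^{-2}\big(H+\log\frac1{\eps\delta}\big)$. With probability at least $1-\delta$, we have $|\tilde\cL_s^*-\cL_s^*|\le\eps$, and for every list $\tilde\Theta$ of $k$ points in the unit ball of $\R^{2D}$, the standard lift $\W$ satisfies
\[
\cL_s(\Phi\W)\le\tilde\cL_s(\tilde\Theta)+\eps .
\]
In particular, $\cL_s(\Phi\W)-\cL_s^*\le\tilde\cL_s(\tilde\Theta)-\tilde\cL_s^*+2\eps$.
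\end{theorem}

\noindent\textbf{Remark:} The statement is uniform in $\tilde\Theta$. It therefore covers local minima, early stopping and any annealing schedule that ends at the power $s$. For i.i.d.\ data, the population excess risk is at most the empirical one plus twice the uniform deviation of exact KPKM. For constant $\delta$ and $n>4k^3$, take $\eps=\sqrt{k^3/n}$. The lift of a feature-space minimizer then attains the rate $\sqrt{k^{3-2/s}/n}$ of \citet[Theorem~1]{chen} with $\mathcal O(nk^{-3}\log n)$ features, in place of their $ndk^{-1}\log(n/k)$.

\paragraph{Relative Error}
An additive bound says little when the clusters are tight. The next result holds at every scale.

\begin{theorem}\label{thm:rel}
Let $\eps,\delta\in(0,\frac12)$, let $0\le r\le k$ be an integer, and let
\[
D\ge C\eps^{-2}\Big(H+\log\frac{2k}{r+1}+\log\frac1{\eps\delta}\Big).
\]
With probability at least $1-\delta$,
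\[
(1+\eps)^{-1}F_{k+r}^*\le\tilde F_k^*\le(1+\eps)F_k^* .
\]
The same holds when $\phi(x)=x$ and $\tilde\phi$ is a $D\times d$ matrix with independent $N(0,1/D)$ entries.
\end{theorem}

\noindent\textbf{Remark:} With $r=\lfloor\eps k\rfloor$, it suffices to take $D=\mathcal O(\eps^{-2}(|s|+\log\frac1{\eps\delta}))$. For $k$-harmonic means, which is fuzzy $c$-means with the usual fuzzifier $2$, this is $\mathcal O(\eps^{-2}\log\frac1{\eps\delta})$. With $r=0$, the bound is $\mathcal O(\eps^{-2}\log\frac{k}{\eps\delta})$ for every $s\le-1$.

The theorem does not follow from the sub-Gaussian tails that suffice in \citet{mmr}. A random sign matrix has such tails, but it maps $2k+1$ standard basis vectors onto at most $2^D$ points. For $D\le\log_2k$ this gives $\tilde F_k^*=0<F_{2k}^*$. Our proof also uses a small-ball estimate, which RFF and Gaussian matrices satisfy.

\paragraph{Lower Bounds}
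Both the power and the fraction of spare centroids must enter as they do.

\begin{theorem}\label{thm:low}
There are absolute constants $c,C>0$ such that the following hold for $0<\eps\le c$.

(i) Suppose that $H\ge C$ and $\eps\ge e^{-cp}$. There is a data set such that, for each $D\le cH/\eps^2$, with probability at least $0.9$,
\[
\tilde\cL_s^*<\cL_s^*-\eps\qquad\text{and}\qquad(1+\eps)\tilde F_k^*<F_{k+r}^*\quad\text{for all }0\le r\le\eps k.
\]

(ii) Suppose that $r+1\le\eps^2k$. There is a data set such that, for each $D\le c\eps^{-2}\log\frac k{r+1}$, with probability at least $0.9$ we have $(1+\eps)\tilde F_k^*<F_{k+r}^*$.
\end{theorem}

\noindent\textbf{Remark:} Fix $\delta$. Part (i) shows that Theorem~\ref{thm:add} is optimal when $H\ge C$ and $e^{-cH}\le\eps\le c$, whichever lift is used. Next let $\eps\le c$ and $r+1\le\eps^2k$. Then $\log\frac1\eps\le\log\frac k{r+1}$, and if the hypotheses of (i) fail, then $H=\mathcal O(\log\frac1\eps)$. So in this range, for every $s\le-1$, the worst-case number of features needed in Theorem~\ref{thm:rel} is
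\[
\Theta\Big(\frac1{\eps^2}\Big(\min\{|s|,\log k\}+\log\frac k{r+1}\Big)\Big).
\]
In particular, spare centroids are necessary for a relative bound that is free of $k$.

\subsection{Complexity Analysis}

Steps 1 and 2 of the standard lift take $\mathcal O(nkD)$ operations. Each $R_j$ is a weighted quantile and can be found in $\mathcal O(n)$ operations, so Step 3 takes $\mathcal O(nk)$. The lift thus has the cost of one iteration of RFF-KPKM. For fixed $s$, $\eps$ and $\delta$, the features cost $\mathcal O(nd)$ once and each iteration costs $\mathcal O(nk)$, which is the size of $\W$.

\section{Conclusion}

At a finite power, the number of random features that KPKM needs is governed by $\min\{|s|,\log k\}$. This holds for additive error as it stands, and for relative error once a small fraction of spare centroids is allowed. Three points remain open. We do not know whether the term $\log\frac1\eps$ in Theorem~\ref{thm:add} is necessary. Theorem~\ref{thm:rel} compares optimal values, and its proof uses exact kernel distances, so it does not give a lift computed from the features alone. Finally, we have not treated $-1<s<0$.

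\begin{thebibliography}{99}\small
\bibitem[Ashikhmin et~al.(2001)]{abv} A. Ashikhmin, A. Barg and S. Vl\u{a}du\c{t}. Linear codes with exponentially many light vectors. \emph{J. Combin. Theory Ser. A} 96, 2001.
\bibitem[Bezdek(1981)]{bezdek} J. C. Bezdek. \emph{Pattern Recognition with Fuzzy Objective Function Algorithms}. Plenum, 1981.
\bibitem[Chen and Phillips(2017)]{cp} D. Chen and J. M. Phillips. Relative error embeddings of the Gaussian kernel distance. \emph{ALT}, 2017.
\bibitem[Chen et~al.(2025)]{chen} Y. Chen, W. Liang, T. Liu, J.-J. Huang, A. Li, X. Zhu and X. Liu. Enhancing kernel power $K$-means: scalable and robust clustering with random Fourier features and possibilistic method. arXiv:2511.10392, 2025.
\bibitem[Cheng et~al.(2023)]{cheng} K. Cheng, S. H.-C. Jiang, L. Wei and Z. Wei. On the relative error of random Fourier features for preserving kernel distance. \emph{ICLR}, 2023.
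\bibitem[Dutta and Dutta(2026)]{dutta} S. Dutta and K. Dutta. Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179, 2026.
\bibitem[Frazier et~al.(2014)]{fnv} M. Frazier, F. Nazarov and I. Verbitsky. Global estimates for kernels of Neumann series and Green's functions. \emph{J. London Math. Soc.} 90, 2014.
\bibitem[Garcia and Stichtenoth(1996)]{gs} A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J. Number Theory} 61, 1996.
\bibitem[Huang et~al.(2024)]{huang} L. Huang, S. H.-C. Jiang, R. Krauthgamer and D. Yue. Near-optimal dimension reduction for facility location. arXiv:2411.05432, 2024.
\bibitem[Karthik and Manurangsi(2018)]{km} Karthik C. S. and P. Manurangsi. On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. arXiv:1812.00901, 2018.
\bibitem[Kaufman(1968)]{kaufman} R. Kaufman. On Hausdorff dimension of projections. \emph{Mathematika} 15, 1968.
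\bibitem[Makarychev et~al.(2019)]{mmr} K. Makarychev, Y. Makarychev and I. Razenshteyn. Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering. \emph{STOC}, 2019.
\bibitem[Mettu and Plaxton(2003)]{mp} R. R. Mettu and C. G. Plaxton. The online median problem. \emph{SIAM J. Comput.} 32, 2003.
\bibitem[Narayanan et~al.(2021)]{nsiz} S. Narayanan, S. Silwal, P. Indyk and O. Zamir. Randomized dimensionality reduction for facility location and single-linkage clustering. \emph{ICML}, 2021.
\bibitem[Paul et~al.(2022)]{paul} D. Paul, S. Chakraborty, S. Das and J. Xu. Implicit annealing in kernel spaces: a strongly consistent clustering approach. \emph{IEEE TPAMI}, 2022.
\bibitem[Popescu et~al.(2015)]{popescu} M. Popescu, J. Keller, J. Bezdek and A. Zare. Random projections fuzzy $c$-means (RPFCM) for big data clustering. \emph{FUZZ-IEEE}, 2015.
\bibitem[Rahimi and Recht(2007)]{rr} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
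\bibitem[Xu and Lange(2019)]{xu} J. Xu and K. Lange. Power $k$-means clustering. \emph{ICML}, 2019.
\end{thebibliography}

\section{A. Proof of Theorems}

We use the following identity throughout. For points $y_i$ of a Hilbert space and weights $\alpha_i\ge0$ with positive sum,
\begin{equation}\label{eq:var}
\min_\theta\sum_i\alpha_i\|y_i-\theta\|^2=\frac{\sum_{i,l}\alpha_i\alpha_l\|y_i-y_l\|^2}{2\sum_i\alpha_i},
\end{equation}
and the weighted mean attains the minimum.

\subsection{A.1 Proof of Theorem 1}

We begin with the only two properties of the random map that the upper bounds use. Let $L_{il}=\max\{\tilde d_{il}/d_{il},\,d_{il}/\tilde d_{il}\}$, with $L_{il}=1$ if $x_i=x_l$.

\begin{lemma}\label{lem:rff}
For RFF, and for Gaussian matrices, the following hold.

(a) For fixed $\beta_{il}\ge0$ and $\eps\in(0,1)$, the sum $\sum\beta_{il}\tilde d_{il}$ lies in $(1\pm\eps)\sum\beta_{il}d_{il}$ with probability at least $1-2e^{-c\eps^2D}$.

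(b) $\E L_{il}^q\le C^q$ for $1\le q\le cD$.
\end{lemma}

\begin{proof}
Let $h=\|x_i-x_l\|>0$. For RFF, $t=\tilde d_{il}/d_{il}$ is the mean of $D$ independent copies of
\[
Y=\frac{1-\cos hg}{1-e^{-h^2/2}},\qquad g\sim N(0,1).
\]
We have $\E Y=1$. Since $1-e^{-h^2/2}\ge\min\{h^2,1\}/3$, we also have $0\le Y\le\max\{3g^2/2,6\}$. So $Y$ has bounded subexponential norm, and the same is true of any convex combination of such variables. Bernstein's inequality gives (a). It also gives $\Pr[t>v]\le2e^{-cD(v-1)}$ for $v\ge2$.

If $Y\le v$, then $|\sin(hg/2)|\le\sqrt v\min\{h,1\}$, so $hg$ is within $\pi\sqrt v\min\{h,1\}$ of $2\pi\mathbb Z$. The density of $hg$ modulo $2\pi$ is at most $\frac{2}{h\sqrt{2\pi}}+\frac1{2\pi}\le1/\min\{h,1\}$. Hence $\Pr[Y\le v]\le2\pi\sqrt v$, and integrating gives $\E e^{-vY}\le6/\sqrt v$. Therefore
\[
\Pr[t<1/v]\le e^D\,\E e^{-vDt}\le(17/\sqrt v)^D .
\]
Together, the two tails give $\Pr[L_{il}>v]\le3v^{-cD}$ for $v\ge17^4$, which implies (b). For Gaussian matrices $Y=g^2$, and the same estimates hold.
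\end{proof}

Take optimal memberships and centroids for $F_k^*$. By \eqref{eq:var}, $F_k^*=\sum\beta_{il}d_{il}$ for coefficients $\beta_{il}\ge0$ that depend only on the memberships. Using the same memberships in feature space gives $\tilde F_k^*\le\sum\beta_{il}\tilde d_{il}$. Thus Lemma~\ref{lem:rff}(a) yields
\begin{equation}\label{eq:easy}
\Pr\big[\tilde F_k^*\le(1+\eps)F_k^*\big]\ge1-2e^{-c\eps^2D}.
\end{equation}

The opposite direction rests on the next lemma. For the capped lift, let $\theta_j$ be column $j$ of $\Phi\W$. For $i\in I$, define the retained memberships and the lost membership by
\[
v_{ij}=u_{ij}\mathbf 1\{e_{ij}\ge R_j\},\qquad \ell_i=1-\sum_{j=1}^Kv_{ij}.
\]

\begin{lemma}\label{lem:lift}
Fix $\pi,A,\tau,r$ independently of the random map. Let $\eps,\delta\in(0,\frac12)$ and $D\ge C\eps^{-2}\big(H+\log\frac{2k}{(r+1)\tau\delta}\big)$. With probability at least $1-\delta$, every list $\tilde\Theta$ of length $k$ satisfies
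\[
\sum_{i\in I}\pi_i\ell_i\le\tau,\qquad
\sum_{i\in I}\sum_{j=1}^Kv_{ij}^m\|\phi_i-\theta_j\|^2\le(1+\eps)\tilde F(\tilde\Theta)+3\tau^2A .
\]
\end{lemma}

\begin{proof}
By the definition of $R_j$, we have $\sum_{i\in I:\,e_{ij}<R_j}\pi_iu_{ij}<\tau/K$ for each $j$. Summing over $j$ gives the first inequality. For the second, we bound the error by one random variable that does not depend on $\tilde\Theta$. Put
\[
\zeta_{il}=L_{il}\mathbf 1\{L_{il}>1+\eps\},\qquad
h_{il}=\min\Big\{1,\frac{4^p(\tilde d_{il}+\iota)^{-p}}{\sum_{a=1}^r(\tilde d_{iz_a}+\iota)^{-p}}\Big\},\qquad
\Xi=\sum_{i,l=1}^n\pi_i\pi_lh_{il}\zeta_{il},
\]
where $h_{il}=1$ if $r=0$. Almost surely all $L_{il}$ are finite, and then $d_{il}\le(1+\eps+\zeta_{il})\tilde d_{il}$.

\emph{Reduction to $\Xi$.} In this part $i$ and $l$ range over $I$. Columns with $R_j=\infty$ have $v_{ij}=0$, so we consider only those with $R_j<\infty$.

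Apply \eqref{eq:holder} with the optimal memberships of point $i$ for $\tilde\Theta$. This gives $(\sum_{j\le K}e_{ij}^{-p})^{-1/p}\le\tilde F_i(\tilde\Theta)+\iota\le b_i$. Hence $u_{ij}^me_{ij}\le u_{ij}b_i$, and so $v_{ij}^m\le\alpha_{ij}$. Now use \eqref{eq:var} in both spaces, and order each pair by distance from $\tilde\theta_j$:
\begin{equation}\label{eq:col}
\sum_i\alpha_{ij}\|\phi_i-\theta_j\|^2
\le(1+\eps)\sum_i\alpha_{ij}e_{ij}+\sum_{i,l:\ e_{ij}\ge e_{lj}}\alpha_{ij}\tilde d_{il}\,W_{lj}\,\zeta_{il}.
\end{equation}
Since $\alpha_{ij}e_{ij}\le u_{ij}b_i$, the first term sums over $j$ to at most $(1+\eps)(\tilde F(\tilde\Theta)+\tau^2A)$.

For the second term, note that $\tau^2A\pi_i\le b_i\le2A\pi_i$ on $I$. The points with $e_{ij}\le R_j$ show that $\sum_i\alpha_{ij}\ge\tau^3A/(KR_j)$, while $\alpha_{lj}\le2A\pi_lu_{lj}/R_j$. So the cap gives
\[
W_{lj}\le2K\tau^{-3}\pi_lu_{lj}.
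\]
If $e_{ij}\ge e_{lj}$, the triangle inequality gives $\tilde d_{il}+\iota\le4e_{ij}$. The sampled points are among the $K$ centroids, so this implies $u_{ij}\le h_{il}$. Consequently
\[
\alpha_{ij}\tilde d_{il}\le4u_{ij}b_i\le8A\pi_ih_{il}.
\]
Since $\sum_ju_{lj}=1$, the second term of \eqref{eq:col} sums over $j$ to at most $16AK\tau^{-3}\Xi$. It remains to show that $K\Xi\le\tau^5/16$ with probability at least $1-\delta$.

\emph{The mean of $\Xi$.} From $h_{il}\le1$, Cauchy--Schwarz and Lemma~\ref{lem:rff}, we get
\begin{equation}\label{eq:xi1}
\E\,\Xi\le Ce^{-c\eps^2D}.
\end{equation}
Suppose next that $D\ge Cp$. Regard $i$ and $z_0=l$ as two further independent samples from $\pi$, and put $w_a=(\tilde d_{iz_a}+\iota)^{-p}$ for $0\le a\le r$. Then $h_{iz_0}\le2\cdot4^pw_0/\sum_{a=0}^rw_a$. The indices $z_0,\dots,z_r$ are exchangeable, so
\[
\E\,\Xi\le\frac{2\cdot4^p}{r+1}\ \E\,\frac{\sum_{a=0}^rw_a\zeta_{iz_a}}{\sum_{a=0}^rw_a}.
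\]
Condition on all the indices. Let $\beta$ be the probability vector with $\beta_a$ proportional to $(d_{iz_a}+\iota)^{-p}$. It does not depend on the random map. The ratio $(\tilde d_{iz_a}+\iota)/(d_{iz_a}+\iota)$ lies between $1/L_{iz_a}$ and $L_{iz_a}$. By Jensen's inequality, the last fraction is therefore at most
\[
\frac{\sum_a\beta_aL_{iz_a}^p\zeta_{iz_a}}{\sum_a\beta_aL_{iz_a}^{-p}}
\le\sum_{a,a'}\beta_a\beta_{a'}L_{iz_a}^{p+1}L_{iz_{a'}}^p\mathbf 1\{L_{iz_a}>1+\eps\}.
\]
H\"older's inequality with exponents $4,4,2$ and Lemma~\ref{lem:rff} bound its mean by $C^pe^{-c\eps^2D}$. Hence
\begin{equation}\label{eq:xi2}
\E\,\Xi\le\frac{C^p}{r+1}e^{-c\eps^2D}.
\end{equation}
Use \eqref{eq:xi2} if $H=p$, and \eqref{eq:xi1} otherwise. In both cases $\E[K\Xi]\le e^{CH}\frac{2k}{r+1}e^{-c\eps^2D}$. By the choice of $D$ this is at most $\delta\tau^5/16$, and Markov's inequality completes the proof.
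\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Apply Lemma~\ref{lem:lift} to the standard lift, with accuracy $\tau=\eps/24$ and failure probability $\delta/2$. Its hypothesis holds because $k/(r+1)\le1/\tau$. Any $k$ centroids in the unit ball give each point a cost of at most $4k^{-1/p}$, in either space. So $I$ contains all indices and $\tilde\cL_s(\tilde\Theta)\le4$.

Let $J$ be the set of the $k$ remaining columns, let $\Theta=(\theta_j)_{j\in J}$, and let $\ell_i'=1-\sum_{j\in J}v_{ij}$. The deleted columns carry at most a fraction $r/K\le\tau$ of the total membership, so $\frac1n\sum_i\ell_i'\le2\tau$. By \eqref{eq:holder} and $(1-\ell)^m\ge1-2\ell$,
\[
F_i(\Theta)\le\sum_{j\in J}v_{ij}^m\|\phi_i-\theta_j\|^2+8k^{-1/p}\ell_i' .
\]
Sum over $i$ and multiply by $k^{1/p}/n$. This gives
\[
\cL_s(\Theta)\le(1+\tau)\tilde\cL_s(\tilde\Theta)+12\tau^2+16\tau\le\tilde\cL_s(\tilde\Theta)+\eps .
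\]
Optimal centroids can be taken in the convex hull of the points, so $\cL_s^*\le\tilde\cL_s^*+\eps$. Placing all centroids at the origin shows that $\cL_s^*\le1$. Hence \eqref{eq:easy} gives $\tilde\cL_s^*\le\cL_s^*+\eps$ with probability at least $1-\delta/2$.
\end{proof}

\subsection{A.2 Proof of Theorem 2}

Lemma~\ref{lem:lift} neglects a set of points of small $\pi$-mass, and their cost could be far above the optimum. We construct a vector $\pi$ for which every such set can be repaired with few centroids. The tool is a domination principle.

Let $X\subset\cH$ be finite, and let $t:\cH\to[0,\infty)$ be positive on $X$ and zero elsewhere. Put
\[
\Delta(x,y)=\max\{\|x-y\|,t(x),t(y)\},\qquad G=\Delta^{-2p},\qquad G\mu(x)=\sum_yG(x,y)\mu(y),
\]
where $\mu$ is a nonnegative measure with finite support and total mass $|\mu|$.

\begin{lemma}\label{lem:dom}
Suppose that $\sigma$ is a nonnegative measure on $S\subset X$ and that $G\sigma\le G\mu$ on $S$. Then $G\sigma\le16^pG\mu$ on $\cH$, and $|\sigma|\le16^p|\mu|$.
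\end{lemma}

\begin{proof}
The function $\Delta$ is symmetric and obeys the triangle inequality. Consider the shortest side of the quadrilateral $y,\theta,z,x$ and the two sides adjacent to it. One diagonal is at most twice the first of these, and the other diagonal is at most twice the second. Hence
\begin{equation}\label{eq:ptolemy}
\Delta(y,z)\Delta(x,\theta)\le4\max\{\Delta(y,\theta)\Delta(x,z),\ \Delta(z,\theta)\Delta(x,y)\}.
\end{equation}
Assume $S\neq\emptyset$ and fix $x$. Let $\nu$ minimize $\frac12\sum_{y,z}G(y,z)\nu(y)\nu(z)-\sum_yG(x,y)\nu(y)$ over nonnegative measures on $S$. A minimizer exists because $G$ is positive and finite on $S\times S$. The optimality conditions say that $G\nu\ge G(x,\cdot)$ on $S$, with equality on the support of $\nu$.

Given $\theta$, choose $z$ in that support to minimize $\Delta(z,\theta)/\Delta(x,z)$. For every $y$ in the support, the first term then attains the maximum in \eqref{eq:ptolemy}. So $G(y,\theta)\le16^pG(y,z)G(x,\theta)/G(x,z)$. Summing against $\nu(y)$ gives $G\nu(\theta)\le16^pG(x,\theta)$. By the symmetry of $G$,
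\[
G\sigma(x)\le\int G\nu\,d\sigma=\int G\sigma\,d\nu\le\int G\mu\,d\nu=\int G\nu\,d\mu\le16^pG\mu(x).
\]
For the second claim, multiply by $\|x\|^{2p}$ and let $\|x\|\to\infty$.
\end{proof}

\begin{lemma}\label{lem:repair}
Suppose that $F_K^*>0$. There are $a_1,\dots,a_n>0$ with $\sum_ia_i\le258F_K^*$ and the following property. For every list $\Theta$ and every $T\ge1$, there is a list $Z$ with
\[
|Z|\le\frac{4K}{F_K^*}\sum_{i:\,F_i(\Theta)>Ta_i}a_i
\qquad\text{and}\qquad F_i(\Theta\cup Z)\le512\,Ta_i\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Let $X$ be the set of distinct points $\phi_i$, and let $n_y$ be the multiplicity of $y\in X$. Write $F_y$ for $F_i$ when $y=\phi_i$. Put $\lambda=F_K^*/K$.

\emph{Radii.} For $t\in[0,\sqrt\lambda]^X$, define
\[
\sigma(y)=\frac{n_yt(y)^2}{\lambda},\qquad P_x(u)=\sum_{y\in X}\sigma(y)\min\Big\{1,\frac{u}{\|x-y\|}\Big\}^{2p},
\]
where the minimum is $1$ for $y=x$. The continuous function $t\mapsto P_x(t(x))-1$ is negative on the face $t(x)=0$ and nonnegative on the face $t(x)=\sqrt\lambda$. By the Poincar\'e--Miranda theorem, some $t$ satisfies $P_x(t(x))=1$ for all $x\in X$. Fix this $t$. It is positive on $X$, and we extend it by zero. Put $a_i=t(\phi_i)^2$.

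We have $|\sigma|>1$. Otherwise $|\sigma|=1$ and $t(x)\ge\|x-y\|$ for all $x,y\in X$, which gives the contradiction $\lambda=\sum_xn_xt(x)^2>\sum_xn_x\|x-y\|^2\ge F_1^*\ge\lambda$. The function $P_y$ increases strictly until it reaches $|\sigma|$, so $P_y(u)\ge1$ implies $u\ge t(y)$. A termwise comparison shows that $P_y(t(x)+\|x-y\|)\ge P_x(t(x))=1$. So $t$ is $1$-Lipschitz on $X$. It follows that for $y\in X$ and $v\in\cH$,
\begin{equation}\label{eq:compare}
\max\{\|y-v\|,t(y)\}\le\Delta(y,v)\le2\max\{\|y-v\|,t(y)\}.
\end{equation}
In particular, $G\sigma(y)\le t(y)^{-2p}$ on $X$. We write $\sigma_S$ for the restriction of $\sigma$ to $S$.

\emph{Total mass.} Let $\mu$ be the counting measure of an optimal list $\Theta^*$ of length $K$. Let $S_1$ be the set of $y\in X$ that are within $t(y)/2$ of some centroid. Among the points with this property for one fixed centroid, let $y_0$ have the largest radius. All of them are within $t(y_0)$ of $y_0$, so their mass is at most $P_{y_0}(t(y_0))=1$. Hence $\sigma(S_1)\le K$.

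Let $S_2=\{y\notin S_1:F_y(\Theta^*)\le t(y)^2/256\}$. For $y\in S_2$, \eqref{eq:compare} gives $\Delta(y,\theta)\le4\|y-\theta\|$ for every centroid $\theta$. So $G\mu(y)\ge(16F_y(\Theta^*))^{-p}\ge16^pG\sigma_{S_2}(y)$, and Lemma~\ref{lem:dom} gives $\sigma(S_2)\le K$. The remaining points have mass at most $256F_K^*/\lambda=256K$. Thus $\sum_ia_i=\lambda|\sigma|\le258F_K^*$.

\emph{Points that are already served.} Now let $\mu$ be the counting measure of $\Theta$, and let $S=\{y\in X:F_y(\Theta)\le Tt(y)^2\}$. Take $y\in S$. If some centroid is within $t(y)$ of $y$, then $G\mu(y)\ge(2t(y))^{-2p}$. Otherwise $G\mu(y)\ge(4F_y(\Theta))^{-p}$. In both cases $G\sigma_S(y)\le(4T)^pG\mu(y)$. By Lemma~\ref{lem:dom}, every $x\in X$ satisfies
\[
G\sigma_S(x)\le(64T)^pG\mu(x)\le(64T)^pF_x(\Theta)^{-p}.
\]
Suppose that the points of $S$ contribute at least $\frac12$ to the sum $P_x(t(x))=1$. Then \eqref{eq:compare} gives $G\sigma_S(x)\ge\frac12(2t(x))^{-2p}$, and so $F_x(\Theta)\le512\,Tt(x)^2$.

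\emph{The other points.} Start with the measure $\sigma'=4\sigma_{X\setminus S}$. While at least one unit of mass remains, take a smallest closed ball that is centered in $X$ and holds a unit of the remaining mass. Add its center to $Z$ and remove one unit of mass from it. Then $|Z|\le|\sigma'|$, which is the stated bound on $|Z|$.

Fix a closed ball $B(x,R)$ with $x\in X$. As long as it holds a unit of mass, the chosen balls have radius at most $R$. Those that take mass from it then have their centers in $B(x,2R)$. Hence $|Z\cap B(x,2R)|\ge\sigma'(B(x,R))-1$. Put $R=t(x)v^{-1/(2p)}$ and integrate over $v\in(0,1)$:
\[
\sum_{z\in Z}\min\Big\{1,\frac{2t(x)}{\|x-z\|}\Big\}^{2p}\ge\sum_y\sigma'(y)\min\Big\{1,\frac{t(x)}{\|x-y\|}\Big\}^{2p}-1 .
\]
If $S$ contributes less than $\frac12$ to $P_x(t(x))$, the right side is at least $1$. Then $F_x(Z)\le4t(x)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
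The upper bound on $\tilde F_k^*$ is \eqref{eq:easy}. For the lower bound, put $K=k+r$ and $F^*=F_K^*$. We may assume that $F^*>0$. Take the $a_i$ of Lemma~\ref{lem:repair}, and set
\[
\eps_0=\frac\eps{10},\qquad\eta=\frac{r+1}K,\qquad\tau=10^{-7}\eps_0^2\eta,\qquad\pi_i=\frac{a_i}{\sum_la_l},\qquad A=\frac{F^*}\tau .
\]
None of these depends on the random map. Apply Lemma~\ref{lem:lift} with $\lfloor r/2\rfloor$ sampled points, accuracy $\eps_0$ and failure probability $\delta/2$. Let $\Theta$ be the lift of an optimal $\tilde\Theta$. It has length $k+\lfloor r/2\rfloor$.

We may assume that $\tilde F_k^*\le F^*$. Then the complement of $I$ has $\pi$-mass at most $\tilde F_k^*/A\le\tau$. Let $B$ consist of this complement and of all $i\in I$ with $\ell_i>\eps_0$. By Markov's inequality $\pi(B)\le2\tau/\eps_0$, so
\[
\sum_{i\in B}a_i\le516\,\tau F^*/\eps_0 .
\]
By \eqref{eq:holder} and Lemma~\ref{lem:lift},
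\begin{equation}\label{eq:off}
\sum_{i\notin B}F_i(\Theta)\le\frac{(1+\eps_0)\tilde F_k^*+3\tau F^*}{(1-\eps_0)^2}\le2F^* .
\end{equation}
Apply Lemma~\ref{lem:repair} with $T=32/\eta$. The indices with $F_i(\Theta)>Ta_i$ have total weight $\sum a_i$ at most $516\tau F^*/\eps_0+2F^*/T\le\eta F^*/8$. So $|Z|\le\lfloor(r+1)/2\rfloor$, and $\Theta\cup Z$ has length at most $K$. Moreover,
\[
\sum_{i\in B}F_i(\Theta\cup Z)\le512\,T\cdot516\,\tau F^*/\eps_0\le\eps_0F^* .
\]
Together with \eqref{eq:off}, this gives
\[
F^*\le F(\Theta\cup Z)\le\frac{1+\eps_0}{(1-\eps_0)^2}\tilde F_k^*+2\eps_0F^* .
\]
Hence $F^*\le\tilde F_k^*/(1-5\eps_0)\le(1+\eps)\tilde F_k^*$. The random map entered only through Lemma~\ref{lem:rff}, and we did not use boundedness of the points. So the proof covers Gaussian matrices too.
\end{proof}

\subsection{A.3 Proof of Theorem 3}

For part (i) we need data in which each point has exponentially many nearest neighbors at exactly the same distance, while no group of three or more points is equally tight. The first property lets the features choose favorable pairs. The second prevents soft clusters from doing noticeably better than pairs in $\cH$.

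\begin{lemma}\label{lem:code}
Let $Q=2^{16}$ and $N=128\cdot256^i$ with $i\ge1$. There are a linear code $\mathcal C\subset\mathbb F_Q^N$ and a coset $\mathcal C'\ne\mathcal C$ with the following properties. Nonzero words of $\mathcal C$ have weight at least $N/2+N/64$. Words of $\mathcal C'$ have weight at least $N/2$, and at least $2^{N/4}$ of them have weight exactly $N/2$.
\end{lemma}

\begin{proof}
\citet{gs} construct a function field over $\mathbb F_Q$ with genus $g\le256^i=N/128$ and at least $255\cdot256^i$ rational places. Choose distinct rational places $P_0,\dots,P_N$. By the Hasse--Weil theorem, the class number is at most $(1+\sqrt Q)^{2g}\le2^{17g}\le2^{N/4}$.

There are at least $2^{3N/4}$ sets $S\subset\{1,\dots,N\}$ of size $N/2$. So at least $2^{N/2}$ of the divisors $\sum_{j\in S}P_j$ lie in one class. By weak approximation, this class contains a divisor $E$ whose support avoids $P_1,\dots,P_N$. For each of these sets $S$, the Riemann--Roch space $L(E)$ contains a function $f_S$ with divisor $\sum_{j\in S}P_j-E$.

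Evaluate functions at $P_1,\dots,P_N$. Nonzero functions of $L(E)$ have at most $N/2$ zeros there, and the $f_S$ give distinct words with exactly $N/2$ zeros. Let $\mathcal C$ be the image of $L(E-\frac N{64}P_0)$. Its nonzero words have at most $N/2-N/64$ zeros, and its index in the image of $L(E)$ is at most $Q^{N/64}=2^{N/4}$. Take for $\mathcal C'$ a coset that contains the words of at least $2^{N/4}$ functions $f_S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(i)]
\emph{The data.} Put $\gamma=10^{-4}$. Take the largest $N$ in Lemma~\ref{lem:code} with $Q^N\le\min\{k/10,e^{\gamma p/2}\}$. Since $H\ge C$, such an $N$ exists and is at least a constant multiple of $H$. Both $N$ and $p$ may be assumed to exceed any absolute constant.

Let $V=\mathcal C\cup\mathcal C'$ and $n_0=|V|$, so that $2^{N/4}\le n_0\le Q^N$. Choose a multiple $n$ of $n_0$ in $[1.1k,1.2k]$, and put $M=n-k$. Then $k/10\le M\le n/6$. Let $\psi(v)\in\R^{QN}$ be the one-hot encoding of $v$, divided by $\sqrt N$. With $h^2=10^{-3}k^{-1/p}$, the data points are
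\[
x_{a,v}=(\mathbf e_a,\ h\psi(v),\ h\mathbf e_{a,v}),\qquad1\le a\le n/n_0,\quad v\in V,
\]
where the $\mathbf e$'s are standard basis vectors. The points with a given $a$ form a \emph{copy}, and $\mathcal C$ and $\mathcal C'$ give its two \emph{sides}. Two points of a copy form an \emph{edge} if their words are at Hamming distance $N/2$. This graph is bipartite and regular, of degree at least $2^{N/4}$.

Put $\lambda=2(1-e^{-3h^2/2})\in[2h^2,3h^2]$. Edges have $d_{il}=\lambda$, and all distinct pairs have $d_{il}\ge\lambda$. Pairs on one side of a copy have $\|x_i-x_l\|^2\ge(3+\frac1{32})h^2$, and so $d_{il}\ge(1+\frac1{120})\lambda$. Pairs in different copies have $d_{il}>1$.

\emph{The exact optimum.} Let $\chi(y)=\max_{0\le u\le1}(u/2-u^my)$. Then
\[
\chi(y)=\tfrac12-y\ \ (y\le0.49),\qquad
\chi(y)\le\tfrac12-y+2\gamma\ \ (y\le\tfrac12+\gamma),\qquad
\chi(y)\le(2y)^{-p}.
\]
The first statement holds because the maximand increases in $u$ when $y\le1/(2m)$. The second follows from $u-u^m\le1/p\le\gamma$. The third holds because the maximand is positive only for $u<(2y)^{-p}$.

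Fix $\theta\in\cH$. Put $y_i=\|\phi_i-\theta\|^2/\lambda$, $S=\{i:y_i\le\frac12+\gamma\}$ and $q=|S|$. The points within distance $\frac12$ of $\theta$ lie in a single copy, and they include $S$. We claim that $\sum_{i\in S}\chi(y_i)\le\frac12$. This is clear for $q\le1$.

For $q=2$, the two values satisfy $\sqrt y+\sqrt{y'}\ge1$. If both are at most $0.49$, the sum is $1-y-y'\le\frac12$. Otherwise $y+y'\ge0.58$, and the sum is at most $0.42+4\gamma$.

For $q\ge3$, at least $q(q-2)/4$ pairs in $S$ lie on one side. By \eqref{eq:var}, $\sum_{i\in S}y_i\ge\frac{q-1}2+\frac{q-2}{480}$. So the sum is at most $\frac12-\frac{q-2}{480}+2\gamma q\le\frac12$, which proves the claim.

Split the points outside $S$ according to whether they are within distance $\frac12$ of $\theta$. Their contribution to $\sum_i\chi(y_i)$ is at most
\[
n_0(1+2\gamma)^{-p}+n(2\lambda)^p\le\xi:=2e^{-\gamma p/2}.
\]
Now sum the inequality $u^my\ge u/2-\chi(y)$ over all points and all centroids of a solution with $k+r\le2k$ centroids. The memberships sum to $n$, so
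\begin{equation}\label{eq:exact}
F_{k+r}^*\ge\lambda\Big(\frac n2-(k+r)\big(\tfrac12+\xi\big)\Big)\ge\frac{\lambda M}2\Big(1-\frac{10r}k-40\xi\Big).
\end{equation}

\emph{The optimum in feature space.} Given $M$ disjoint pairs of points, put a centroid at the midpoint of each pair and at each remaining point. This uses $k$ centroids, so $\tilde F_k^*\le\frac12\sum\tilde d_{ii'}$, where the sum is over the pairs. We show that, for an absolute constant $c_1>0$ and with probability at least $0.98$,
\begin{equation}\label{eq:approx}
\tilde F_k^*\le\frac{\lambda M}2\Big(1-c_1\min\big\{1,\sqrt{H/D}\big\}\Big).
\end{equation}
Let $D_0=8\cdot480^2$, and assume that $N/32\ge D_0$.

Suppose first that $D<D_0$. Attach to $x_{a,v}$ the vector $\big(\omega_l^\top(0,\psi(v),\mathbf e_{a,v})\big)_{l\le D}$, whose entries are $N(0,2)$. By Markov's inequality there is an absolute integer $R$ such that, with probability at least $0.99$, at least $n/2$ of these vectors lie in $[-R,R)^D$. Cut this box into unit cubes, and pair up points that share a copy and a cube. At most $(2R)^Dn/n_0\le n/6$ of them stay unpaired, so we get at least $n/6\ge M$ pairs. Each has $\tilde d_{ii'}\le h^2\le\lambda/2$, which gives \eqref{eq:approx}.

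Now suppose that $D\ge D_0$. Let $g_{li}$ be the coordinate of $\omega_l$ along the private direction $\mathbf e_{a,v}$ of the point $i=(a,v)$, and let $\varsigma_{li}$ be its sign. For an edge $ii'$ we have
\[
\omega_l^\top(x_i-x_{i'})=h(g'_{lii'}+g_{li}-g_{li'}),
\]
where $g'_{lii'}$ is standard normal and independent of all private coordinates. Put $\beta=\E\sin(h|g_{li}|)\ge0.79h$ and $T_{ii'}=\frac1D\sum_l\varsigma_{li}\varsigma_{li'}$. Since $\E[e^{\mathrm ihg_{li}}\mid\varsigma]=e^{-h^2/2}+\mathrm i\beta\varsigma_{li}$, we obtain
\begin{equation}\label{eq:cond}
\E[\tilde d_{ii'}\mid\varsigma]=\lambda-2e^{-h^2/2}\beta^2T_{ii'},\qquad\text{where }2e^{-h^2/2}\beta^2\ge\lambda/3 .
\end{equation}

Let $b=\min\{D,N/32\}$ and $\vartheta=\sqrt{b/(8D)}$. Call an edge \emph{good} if $T_{ii'}\ge\vartheta$. Split the $D$ products of signs into $b$ blocks, each of size at least $D/(2b)$. By symmetry and the Paley--Zygmund inequality, a block sum is at least half the square root of the block size with probability at least $1/16$. So an edge is good with probability at least $16^{-b}\ge2^{-N/8}$.

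The edges at one vertex are good independently of each other. Hence the number $X_i$ of good edges at $i$ is binomial, with a mean $\bar X\ge2^{N/8}$ that is the same for all $i$. With probability at least $0.99$ we have $\sum_i|X_i-\bar X|\le100n\sqrt{\bar X}$. On this event, delete the vertices with $X_i>2\bar X$. The number of good edges that remain is at least
\[
\sum_i\Big(\frac{X_i}2-X_i\mathbf 1\{X_i>2\bar X\}\Big)\ge\frac{n\bar X}2-\frac52\sum_i|X_i-\bar X|\ge\frac{n\bar X}3 .
\]
They form a bipartite graph of maximum degree at most $2\bar X$. By K\"onig's edge coloring theorem, it has a matching of size at least $n/6\ge M$. Choose $M$ edges of such a matching, as a function of $\varsigma$ alone.

By \eqref{eq:cond}, the sum of $\tilde d_{ii'}$ over these edges has conditional mean at most $M\lambda(1-\vartheta/3)$. Given $\varsigma$, the sum is an average of $D$ independent terms, one for each frequency. Term $l$ lies between $0$ and $h^2\sum(|g'_{lii'}|+|g_{li}|+|g_{li'}|)^2$, so its conditional $L^2$ norm is at most $9\sqrt3h^2M\le8M\lambda$. By Chebyshev's inequality, with conditional probability at least $0.99$ the sum exceeds its mean by at most $80M\lambda/\sqrt D$. This is at most $M\lambda\vartheta/6$ because $b\ge D_0$. Thus $\tilde F_k^*\le\frac{\lambda M}2(1-\vartheta/6)$, which proves \eqref{eq:approx}.

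\emph{Comparison.} Take $c\le\gamma/2$, so that $\xi\le2\eps$. For $r\le\eps k$, \eqref{eq:exact} gives $F_{k+r}^*\ge\frac{\lambda M}2(1-90\eps)$. For $\eps\le c$ and $D\le cH/\eps^2$, \eqref{eq:approx} gives $\tilde F_k^*\le\frac{\lambda M}2(1-c_1\eps/\sqrt c)$. Finally, $\frac{k^{1/p}}n\cdot\frac{\lambda M}2\ge10^{-3}/12$. Both assertions follow when $c$ is small enough.
\end{proof}

Part (ii) adapts the example of distant pairs from \citet{mmr} to power means, spare centroids and RFF.

\begin{proof}[Proof of Theorem~\ref{thm:low}(ii)]
Put $\kappa=k/(r+1)\ge\eps^{-2}$ and $M=\lceil(r+1)/\eps\rceil\le2k\kappa^{-1/2}$. Let $n=k+M$, $K=k+r$ and $P=\lfloor k/2\rfloor\ge M$. The data form $n-P\le k$ groups. Group $a$ contains $(\mathbf e_a,0)$, and for $a\le P$ it also contains $(\mathbf e_a,h\mathbf e_a)$. We choose $h>0$ small, depending only on $k,r,p,\eps$.

Call a centroid \emph{near} a group if it is within distance $\frac12$ of one of the group's mapped points. Different groups are more than $1$ apart in $\cH$, so a centroid is near at most one group. One centroid per group shows that $F_K^*\le nh^2$. So for small $h$, an optimal solution has a centroid near every group. At most $K-(n-P)=P-(M-r)$ groups have two or more. Hence at least $M-r$ pairs have exactly one near centroid.

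For a point $i$ of such a pair, with near centroid $\theta$, we have $F_i^{-p}\le\|\phi_i-\theta\|^{-2p}+4^pK$ and $F_i\le nh^2$. So $F_i\ge(1-o(1))\|\phi_i-\theta\|^2$ as $h\to0$. By \eqref{eq:var}, the pair costs at least $(1-o(1))h^2/2$. Since $M-r\ge(1-\eps)M$, for small $h$ we get
\[
F_K^*\ge(1-2\eps)Mh^2/2 .
\]

In feature space, pair $a$ has squared length at most $h^2U_a$, where the $U_a$ are independent and distributed as $\|g\|^2/D$ with $g\sim N(0,I_D)$. Let $v=1-4\eps$. Under $N(0,vI_D)$, the event $\|g\|^2\le vD$ has probability at least $\frac12$. The density of this law with respect to $N(0,I_D)$ has second moment $(v(2-v))^{-D/2}$. If $D\le\log\kappa/(64\eps^2)$, Cauchy--Schwarz therefore gives
\[
\Pr[U_a\le v]\ge\tfrac14(1-16\eps^2)^{D/2}\ge\tfrac14e^{-16\eps^2D}\ge\tfrac14\kappa^{-1/4}.
\]
The number of pairs with $U_a\le v$ is binomial, with mean at least $k\kappa^{-1/4}/12\ge M\kappa^{1/4}/24$. Since $\kappa\ge c^{-2}$, Chebyshev's inequality shows that there are at least $M$ such pairs with probability at least $0.9$. Put a centroid at the midpoints of $M$ of them and at each remaining point. Then
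\[
(1+\eps)\tilde F_k^*\le(1+\eps)(1-4\eps)Mh^2/2<F_K^* .\qedhere
\]
\end{proof}

\end{document}
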